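# Certifying Approximate Metric-Fairness of Linear Models: The Sharp Worst-Case Exponent in Dimension Five and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao and Lan [2022] give an $O(\log\frac1\varepsilon)$ bound on the number of actively selected instances needed to reach bias $\varepsilon$ in approximately metric-fair (AMF) learning. The bound assumes that a certain coefficient is finite, which they illustrate with one-dimensional linear models. We study linear models in a fixed dimension $p\ge2$, under a norm metric and a regular distribution such as the uniform one on a large ball. We call a training set a certificate if every model that is fair on all of its pairs has bias at most $\varepsilon$. Random sampling needs $\tilde\Theta(\varepsilon^{-1/2})$ instances to produce a certificate. We show that $\tilde O(\varepsilon^{-(p-1)/(2p-1)})$ actively selected instances suffice for every norm. Our main result is that, for $p\ge5$, every norm has an arbitrarily small perturbation under which no certificate has a smaller exponent. For these norms, active selection saves a factor of only $\varepsilon^{-1/(4p-2)+o(1)}$. The Euclidean norm is strictly easier when $p\ge3$, but it still requires $\Omega(\varepsilon^{-(p-1)/(2p+2)})$ instances.

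## 1 INTRODUCTION

A model that scores people is individually fair if people who are alike receive scores that are alike [Dwork et al., 2012]. A learner can check this condition on its training data, and then needs it to carry over to the population. Approximate metric-fairness (AMF) measures the failure to carry over by the *bias*, the probability that a random pair of individuals is treated unfairly [Yona and Rothblum, 2018].

Cao and Lan [2022] proposed to choose the training set actively. Their learner minimizes a loss subject to fairness on all training pairs, and their analysis bounds the bias of every model that meets these constraints. It gives $O(\log\frac1\varepsilon)$ instances for bias $\varepsilon$ when a *counter AMF coefficient* is finite, against a passive bound of $O(1/\varepsilon^2)$. Their example of a finite coefficient is the class of linear models with one feature.

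This paper asks *how much can active selection save for linear models with several features?* We fix the dimension $p$, a norm metric and a regular distribution (Section 3). We then study the size $N(\varepsilon)$ of the smallest training set whose constraints force the bias below $\varepsilon$. No selection strategy can give this guarantee with fewer instances, even if it knows the distribution.

We first show that random sampling needs $\tilde\Theta(\varepsilon^{-1/2})$ instances. We then give an active rule that needs $\tilde O(\varepsilon^{-(p-1)/(2p-1)})$ instances under every norm. Our main result, Theorem 5.1, matches this exponent: for $p\ge5$ and a dense set of norms,

$$N(\varepsilon)=\varepsilon^{-\frac{p-1}{2p-1}+o(1)}.$$

The difficulty is that $n$ instances create about $n^2$ constraints. Counting constraints only gives the exponent $\frac{p-1}{2p+2}$, and special norms allow many useful constraints to share their endpoints. In fact, we show that the Euclidean norm beats the worst-case exponent for all $p\ge3$. The lower bound must therefore exclude both the coincidences that special norms allow and the clustering that every norm allows. We exclude the first by perturbing the norm randomly at all scales, and control the second by a Fourier estimate.

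Section 2 reviews related work. Section 3 defines certificates and analyzes random sampling. Section 4 presents the active rule, Section 5 proves the lower bound, and Section 6 treats the Euclidean norm. Section 7 concludes.

## 2 BACKGROUND

### 2.1 METRIC-FAIR LEARNING

The passive $O(1/\varepsilon^2)$ bounds of Yona and Rothblum [2018] and Cao and Lan [2022] cover general classes and distributions, and they allow slack in the fairness threshold. Our setting is narrower. It allows no slack, as in the active guarantee of Cao and Lan [2022, Theorem 4.2].

Shen et al. [2022] give label-efficient metric-fair learners for halfspaces. Fairness constraints do not involve labels, so a learner that also constrains unlabeled instances need not label a whole certificate. For such a learner, $N(\varepsilon)$ counts constrained instances. For the learner of Cao and Lan, it counts labels.

### 2.2 ACTIVE LEARNING AND NETS

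The counter AMF coefficient is an analogue of the disagreement coefficient [Hanneke, 2007]. Related quantities control when $\varepsilon$-nets are small [Kupavskii and Zhivotovskiy, 2020]. For linear models, a certificate is a set whose *differences* form a net for the caps of a convex body. Caps of small volume are well understood [Bárány and Larman, 1988]. Our problem differs in that we pay for the points that generate the net.

### 2.3 DIFFERENCE SETS

The closest geometric work is by Shmerkin and Yu [2021], who study sets containing a Euclidean unit distance in every direction. They construct such a set of lower box dimension at most $\frac{p(p-1)}{2p-1}$, and a preprint of Córdoba and Sun [2026] states a matching lower bound. At resolution $\theta$, that problem asks for accuracy $\theta$ in both direction and length. Ours asks for accuracy $\theta=\varepsilon^{1/(p+1)}$ in direction and $\theta^2$ in length, and its worst-case exponent in $1/\theta$ is $\frac{(p+1)(p-1)}{2p-1}$. Our active rule is a randomized version of the layout of Shmerkin and Yu. Eisenbrand et al. [2008] and Swanepoel and Valtr [2010] study the related problem of convexly independent subsets of Minkowski sums.

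Matoušek [2011] and Alon et al. [2023] showed that typical norms have few exact unit distances. We borrow their idea of perturbing the unit sphere. Their arguments use exact linear dependencies, whereas we need to count approximate unit distances.

## 3 FAIRNESS CERTIFICATES

Fix $p\ge2$ and put $q=p-1$. Let $d(x,x')=\|x-x'\|$ for a norm on $\mathbb R^p$ with unit ball $K$, and write $|\cdot|$ for Euclidean length. The models are $h_w(x)=w\cdot x$ with $w\in\mathbb R^p$. For a distribution $D$ on $X\subset\mathbb R^p$, the bias is

$$\Delta(h)=\Pr_{x,x'\sim D}\{d(x,x')\le\alpha,\ |h(x)-h(x')|>\beta\}.$$

By rescaling, we take $\alpha=\beta=1$. Throughout, $D$ is *regular*: $X$ is bounded and contains $4K$, and $D$ has a bounded density that is bounded away from zero on $4K$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $p$, the norm and $D$. Tildes hide logarithmic factors, and $\varepsilon$ is always sufficiently small.

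A model is *feasible* on $L\subset X$ if $|h(x)-h(x')|\le1$ for all $x,x'\in L$ with $d(x,x')\le1$. The AMF learner of Cao and Lan [2022, Definition 3.4] minimizes the empirical loss over the models feasible on its training set.

**Definition 3.1.** A finite set $L\subset X$ is an *$\varepsilon$-certificate* if every model feasible on $L$ has bias at most $\varepsilon$. The least size of an $\varepsilon$-certificate is $N(\varepsilon)$.

Define $\operatorname{cap}(w)=\{z\in K:w\cdot z>1\}$. Then $h_w$ is feasible on $L$ exactly when $L-L$ misses $\operatorname{cap}(w)$. The density of $x-x'$ on $K$ lies between two positive constants, so

$$\Delta(h_w)=2\Pr\{x-x'\in\operatorname{cap}(w)\}\asymp\operatorname{vol}(\operatorname{cap}(w)).\tag{1}$$

A certificate guarantees small bias for every loss and labeling. The next statement gives two converses.

**Proposition 3.2.** *Suppose that a finite set $L\subset X$ is not an $\varepsilon$-certificate.*

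*(a) Let the loss be the squared loss, and let $L'\subseteq L$ span $\mathbb R^p$. For any labels on $L\setminus L'$, there are real labels on $L'$ for which the AMF learner has a unique solution, with bias above $\varepsilon$.*

*(b) Let the loss be $\max\{0,|h(x)-y|-b\}$ with $b=2\sup_{x\in X}\|x\|$, and let all labels be zero. Then some solution of the AMF learner has bias above $\varepsilon$.*

*Proof.* Take a feasible $h_w$ with bias above $\varepsilon$. For (a), the spanning condition lets us choose the labels on $L'$ so that $\sum_{x\in L}(y_x-w\cdot x)x=0$. Then $w$ is the unique unconstrained minimizer, and it is feasible.

For (b), if $\max_{z\in K}w\cdot z>2$, scale $w$ down until this maximum is $2$, attained at $z_0$. The model stays feasible. Its cap contains $\frac45z_0+\frac15K$, so its bias still exceeds $\varepsilon$. In either case the resulting model has zero loss. $\square$

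Part (a) applies to any adaptive strategy that queries new instances in batches spanning $\mathbb R^p$. This includes the algorithm of Cao and Lan with batches of at least $p$ distinct instances from a random pool. An adversary who assigns labels as they are queried can keep the bias above $\varepsilon$ as long as $|L|<N(\varepsilon)$. Part (b) applies to every strategy, provided its guarantee must cover all minimizers.

### 3.1 PASSIVE SAMPLING

Two lemmas serve both the passive and the active analysis.

**Lemma 3.3.** *There is a family $\mathcal F$ of $O(\varepsilon^{-p})$ caps, each of volume $\gtrsim\varepsilon$, such that a finite set $L\subset X$ is an $\varepsilon$-certificate whenever $L-L$ meets every member of $\mathcal F$.*

*Proof.* Let $|z|\le b$ on $K$. Write the cap of a model with bias above $\varepsilon$ as $\{z\in K:u\cdot z>t\}$, where $|u|=1$ and $0<t<b$. Replace $u$ by a nearest point of an $\eta$-net of the sphere, and $t$ by a multiple of $\eta$ in $[t+b\eta,t+(b+1)\eta]$. The new cap lies inside the old one and contains every $z\in K$ with $u\cdot z>t+(2b+1)\eta$. It therefore loses volume $O(\eta)$. By (1), we can take $\eta$ to be a small constant times $\varepsilon$. $\square$

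**Lemma 3.4.** *Let $x_1,\dots,x_k\sim\mu$ and $y_1,\dots,y_k\sim\nu$ be independent, and let $\pi=\Pr\{y_1-x_1\in U\}$. Suppose $k^2\pi\ge1/C$. Suppose also that the conditional probability of this event, given either $x_1$ or $y_1$, is at most $Ck\pi$. Then some $y_j-x_i$ lies in $U$ with probability at least $1/(1+3C)$.*

*Proof.* Let $Z$ count such pairs. Then $\mathbb EZ=k^2\pi$ and

$$\mathbb EZ^2\le(\mathbb EZ)^2+2k^3\pi\cdot Ck\pi+\mathbb EZ\le(1+3C)(\mathbb EZ)^2.$$

Now use $\Pr\{Z>0\}\ge(\mathbb EZ)^2/\mathbb EZ^2$. $\square$

**Theorem 3.5.** *For every norm, an i.i.d. sample from $D$ of size $O(\varepsilon^{-1/2}\log\frac1{\varepsilon\delta})$ is an $\varepsilon$-certificate with probability at least $1-\delta$. A sample of size $n$ is an $\varepsilon$-certificate with probability at most $n^2\varepsilon$.*

*Proof.* Take $\mu=\nu=D$ and $k=\lceil\varepsilon^{-1/2}\rceil$. For $U\in\mathcal F$ we have $\pi\asymp\operatorname{vol}U\gtrsim\varepsilon$, and both conditional probabilities are $O(\operatorname{vol}U)$. By Lemma 3.4, the differences of $2k$ instances meet $U$ with constant probability. Repeat this $O(\log\frac1{\varepsilon\delta})$ times and take a union bound over $\mathcal F$.

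For the second claim, continuity gives a model with bias exactly $2\varepsilon$. It is infeasible on the sample with probability at most $\binom n2\cdot2\varepsilon$. $\square$

## 4 ACTIVE CERTIFICATION

Small caps lie near the boundary of $K$. We can steer differences there by taking some instances near the origin and the others near the unit sphere.

---
**Algorithm 1** Core-and-Shell Selection

**Input:** bias budget $\varepsilon$, number of rounds $T$.

1. Set $s=\varepsilon^{1/(2p-1)}$ and $k=\lceil s^{-q}\rceil$.
2. In each round, draw $k$ instances from $D$ conditioned on $\|x\|\le s$, and $k$ instances from $D$ conditioned on $1-2s\le\|y\|\le1+s$.

**Output:** the set $L$ of all selected instances.

---

**Theorem 4.1.** *For every norm and a suitable $T=O(\log\frac1{\varepsilon\delta})$, Algorithm 1 returns an $\varepsilon$-certificate with probability at least $1-\delta$. In particular,*

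$$N(\varepsilon)=O\big(\varepsilon^{-\frac{p-1}{2p-1}}\log\tfrac1\varepsilon\big).$$

*Proof.* Fix a cap in $\mathcal F$. Let $U$ be its part outside $(1-s)K$, and put $v=\operatorname{vol}U$. We claim that $v\gtrsim\varepsilon$. This is clear if $U$ is the whole cap. Otherwise, moving outward along a ray gives a point $z_0$ of the cap with $\|z_0\|=1-s/2$. At least half of the volume of $z_0+\frac s2K$ then lies in $U$, so $v\gtrsim s^p\ge\varepsilon$.

For every core instance $x$, the set $x+U$ lies in the shell. Hence $\Pr\{y-x\in U\mid x\}\asymp v/s$, and so $\pi\asymp v/s$. It follows that $k^2\pi\gtrsim\varepsilon s^{-2q-1}=1$ and

$$\Pr\{y-x\in U\mid y\}\lesssim v/s^p\lesssim k\pi.$$

By Lemma 3.4, each round meets $U$ with constant probability. A union bound over $\mathcal F$ finishes the proof. $\square$

With rejection sampling, the algorithm inspects $O(Tks^{-p})=\tilde O(1/\varepsilon)$ unlabeled instances in expectation.

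### 4.1 A COUNTING BOUND AND THE COUNTER AMF COEFFICIENT

Call a norm *curved* if its unit sphere has an open piece that is $C^2$ with positive Gaussian curvature. Write $z=(\bar z,z_p)\in\mathbb R^q\times\mathbb R$. Linear changes of coordinates preserve our problem. We put the last axis through a point of the curved piece, take the other axes parallel to its tangent plane, and stretch them. Then

$$K=\{z:\bar z\in\Pi,\ -f(-\bar z)\le z_p\le f(\bar z)\},\tag{2}$$

where $\Pi$ is a symmetric convex body with $[-1,2]^q$ in its interior, and $f$ is concave on $\Pi$. Near $[-1,2]^q$ the function $f$ is $C^2$, and for some constants $c_0,C_0>0$ it satisfies

$$|\nabla f|\le C_0,\qquad c_0I\preceq-\nabla^2f\preceq C_0I.\tag{3}$$

For $\rho=2^{-i}$, the *$\rho$-cells* are the $\rho^{-q}$ half-open dyadic cubes of side $\rho$ that partition $Q=[0,1)^q$.

**Lemma 4.2.** *Assume (2) and (3), and let $\theta$ be small and dyadic. For each $\theta$-cell $\sigma$ there is a cap $U_\sigma$ of volume $\asymp\theta^{p+1}$ such that every $z\in U_\sigma$ has $\bar z$ within $\theta/4$ of the center of $\sigma$ and $|z_p-f(\bar z)|\le\theta^2$.*

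*Proof.* Let $a$ be the affine function tangent to $f$ at the center $v$ of $\sigma$. Put $c=\min\{1,c_0/32\}$ and

$$U_\sigma=\{z\in K:z_p>a(\bar z)-c\theta^2\}.$$

This has the form $\operatorname{cap}(w)$ because $a(0)\ge f(0)>c\theta^2$. The function $a-f$ is convex and nonnegative, and it vanishes at $v$. By (3) it is at least $c\theta^2$ at distance $\theta/4$ from $v$, and hence at all larger distances. This gives the claims about $z$ and the upper bound on the volume. Also $a-f\le c\theta^2/2$ on a ball of radius $\asymp\theta$, which gives the lower bound. $\square$

**Corollary 4.3.** *For every curved norm, $N(\varepsilon)\gtrsim\varepsilon^{-(p-1)/(2p+2)}$, and the counter AMF coefficient of linear models is infinite.*

*Proof.* Choose $\theta\asymp\varepsilon^{1/(p+1)}$ so that each $U_\sigma$ belongs to a model with bias above $\varepsilon$. These $\theta^{-q}$ caps are disjoint, so a certificate $L$ has $|L|^2\ge\theta^{-q}$.

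The coefficient is $\sup_{r>0}P_r/r$, where $P_r$ is the probability that a pair is treated unfairly by some model of bias at most $r$. For a suitable $r\asymp\theta^{p+1}$, the same caps give $P_r/r\gtrsim\theta^{-q}$, which is unbounded. $\square$

The hypothesis behind the logarithmic bound thus fails for every curved norm once there are two features. Some condition on the norm is needed here. If $K$ is a polytope, its vertices and the origin form a certificate for every $\varepsilon$.

## 5 A MATCHING LOWER BOUND

**Theorem 5.1.** *Let $p\ge5$, let $\|\cdot\|_0$ be a norm on $\mathbb R^p$, and let $\eta\in(0,1)$. There is a norm satisfying $(1-\eta)\|\cdot\|_0\le\|\cdot\|\le(1+\eta)\|\cdot\|_0$ such that, for every regular $D$ and all sufficiently small $\varepsilon$,*

$$N(\varepsilon)\ge\varepsilon^{-\frac{p-1}{2p-1}}\exp\Big(-O\Big(\sqrt{\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon}\Big)\Big).$$

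The proof uses two lemmas. The first says that a small point set cannot fit a random norm much better than chance. The second says that a spread-out point set has few points in a thin slab of typical direction.

### 5.1 A RANDOM NORM

Curved norms are dense: approximate the unit ball by a symmetric polytope and add a small Euclidean ball. We may therefore assume that $\|\cdot\|_0$ is curved, and given by a function $f_0$ as in (2) and (3).

Fix a smooth $\psi:\mathbb R^q\to[0,1]$ that equals $1$ on $[0,1]^q$ and is supported in $(-1,2)^q$. For a cell $\tau=v+\rho Q$, let $\psi_\tau(u)=\psi((u-v)/\rho)$. Take independent variables $\omega_\tau$ uniform on $[0,1]$, and define

$$f=f_0+\gamma\sum_{i\ge1}\frac{4^{-i}}{i^2}\sum_{2^{-i}\text{-cells }\tau}\omega_\tau\psi_\tau.\tag{4}$$

At each level, a point lies in at most $3^q$ supports. So the series converges in $C^2$, and $\|f-f_0\|_{C^2}=O(\gamma)$. Also $f=f_0$ outside $[-1,2]^q$.

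For a small fixed $\gamma>0$, the function $f$ is therefore locally concave on $\Pi$, and hence concave. It satisfies (3) with constants independent of $\omega$. Through (2), it defines a norm as close to $\|\cdot\|_0$ as required.

For dyadic $\theta$, put $\Lambda=\log_2\frac1\theta$ and $\Gamma=\{x\in\theta^2\mathbb Z^p:|x|\le1/\theta\}$. Call a pair $(x,y)$ *tight* if $z=x-y$ satisfies

$$\bar z\in Q,\qquad|z_p-f(\bar z)|\le C_1\theta^2,\qquad\text{where }C_1=1+\sqrt p\,(1+C_0).$$

The pair lies *over* a cell $\tau$ if $\bar z\in\tau$. A *slab* is a set $\{x:|x_p-g\cdot\bar x-b|\le r\}$. We call $g$ its slope and $r$ its width.

**Lemma 5.2.** *Almost surely, the following holds for all sufficiently small dyadic $\theta$ and all dyadic $\rho\in[\theta,\frac12]$. Take any points $x_1,\dots,x_a,y_1,\dots,y_b\in\Gamma$, with repetitions allowed, and any slabs $T_1,\dots,T_b$. Let $P=\{(i,j):x_i\in T_j\}$. Then the tight pairs $(x_i,y_j)$ with $(i,j)\in P$ lie over at most*

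$$O\Big(\Lambda^2\frac{\theta^2}{\rho^2}|P|+\Lambda(a+b)\Big)$$

*distinct $\rho$-cells.*

*Proof.* Fix $\theta$, $\rho$, the points and the slabs. Split the $\rho$-cells into $2^q$ classes by the parities of their indices. Fix one class, and condition on all variables in (4) other than those of this class.

On a cell $\tau$ of the class, $\psi_\tau=1$ and the other bumps of the class vanish. So on $\tau$, the function $f$ is a fixed function plus $A\omega_\tau$, with a constant $A\ge\gamma\rho^2/\Lambda^2$. A given pair over $\tau$ is thus tight with probability at most $2C_1\theta^2/A$, and this event depends only on $\omega_\tau$.

Let $Z$ count the cells of the class that carry a tight pair from $P$. It is a sum of independent indicators, with mean at most $\lambda=2C_1\theta^2|P|/A$. Hence $\mathbb E2^Z\le e^\lambda$, and

$$\Pr\{Z\ge2\lambda+t\}\le2^{-t}.$$

A slab matters only through its intersection with $\Gamma$. Halfspaces have VC dimension $p+1$, so Sauer's lemma shows that slabs cut out $|\Gamma|^{O(1)}=2^{O(\Lambda)}$ subsets of $\Gamma$. For given $a,b$ there are thus at most $2^{C\Lambda(a+b)}$ configurations, for a constant $C$.

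Take $t=(C+2)\Lambda(a+b)$. A union bound over configurations, classes, $\rho$ and $a,b\ge1$ gives failure probability $O(\theta)$. This is summable over dyadic $\theta$, so the Borel–Cantelli lemma applies. Adding the bounds for the $2^q$ classes completes the proof. $\square$

From now on, fix a norm for which Lemma 5.2 holds. The choice does not depend on $D$.

### 5.2 POINTS IN SLABS

The next lemma combines the concentration inequality of Esseen [1966] with the standard Fourier argument for projections, as in Falconer [1982].

**Lemma 5.3.** *Let $q\ge3$, $0<\theta\le s\le1$ and $r>0$. Let $\mu$ be a finitely supported measure on $\mathbb R^p$ of mass at most $1$. Suppose every ball of radius $t\ge\theta$ has mass $O((t/s)^q)$. Let $W(g)$ be the largest mass of a slab of slope $g$ and width $r$. Then*

$$\int_{|g|\le C_0}W(g)\,dg\lesssim\frac rs+\Big(\frac\theta s\Big)^{q/2}.$$

*Proof.* Write $\hat\mu(\xi)=\int e^{i\xi\cdot x}d\mu(x)$. The function $u\mapsto\int_{-1}^1(1-|\lambda|)e^{i\lambda u}d\lambda$ is nonnegative, and it is at least $\frac12$ on $[-1,1]$. Evaluating it at $(x_p-g\cdot\bar x-b)/r$ and integrating against $\mu$ gives

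$$W(g)\le2r\int_{-1/r}^{1/r}|\hat\mu(-\lambda g,\lambda)|\,d\lambda.$$

The substitution $\xi=(-\lambda g,\lambda)$ has Jacobian $|\lambda|^q\asymp|\xi|^q$. Therefore

$$\int_{|g|\le C_0}W(g)\,dg\lesssim r\int_{|\xi|\le(1+C_0)/r}|\hat\mu(\xi)|\,|\xi|^{-q}\,d\xi.\tag{5}$$

Since $|\hat\mu|\le1$ and $p-q=1$, the region $|\xi|\le1/s$ contributes $O(r/s)$. For $\lambda>1/s$, comparison with a Gaussian weight gives

$$\int_{|\xi|\le\lambda}|\hat\mu|^2\lesssim\lambda^p\iint e^{-\lambda^2|x-x'|^2/2}\,d\mu(x)\,d\mu(x')\lesssim\lambda^p\big((\lambda s)^{-q}+(\theta/s)^q\big).$$

The last step tiles space by cubes of side $1/\lambda$ and applies the hypothesis to each cube. By the Cauchy–Schwarz inequality, the region $\lambda/2<|\xi|\le\lambda$ contributes

$$O\big(r\lambda(\lambda s)^{-q/2}+r\lambda(\theta/s)^{q/2}\big)$$

to (5). Sum over $\lambda=2^i/s\le2(1+C_0)/r$ with $i\ge1$. The first terms sum to $O(r/s)$ because $q>2$, and the second terms sum to $O((\theta/s)^{q/2})$. $\square$

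### 5.3 PROOF OF THEOREM 5.1

We turn a certificate into a graph of tight pairs. We then find the first scale at which the edges spread out at both endpoints, in the spirit of the two-ends reduction of Wolff [1995]. Concentration at the preceding scale confines the edges to slabs, where Lemma 5.3 applies. Spreading at the chosen scale lets a small random subgraph reach many cells, which contradicts Lemma 5.2.

Let $L$ be an $\varepsilon$-certificate. Choose a dyadic $\theta\asymp\varepsilon^{1/(p+1)}$ so that each cap $U_\sigma$ of Lemma 4.2 belongs to a model with bias above $\varepsilon$. Define $s$ by $s^{2q+1}=\theta^{q+2}$. Since $q\ge4$,

$$\theta\le s^{3/2}\qquad\text{and}\qquad(\theta/s)^{q/2}\le s.\tag{6}$$

Put $R=2^{\lceil\sqrt{\Lambda\log\Lambda}\rceil}$. Let $\rho_0$ be the power of two in $(\sqrt s/2,\sqrt s]$, and let $\rho_j=\rho_0R^{-j}$. Let $J$ be the first index with $\rho_J\le s$. For small $\theta$ we have $J=O(\sqrt{\Lambda/\log\Lambda})$ and $\rho_J>s/R\ge\theta$. Set

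$$M=\Lambda^3,\qquad F=RM^{J+2},\qquad n=s^{-q}/F,\qquad m=\theta^{-q}.$$

Then $s^{-q}\asymp\varepsilon^{-(p-1)/(2p-1)}$ and $F=\exp(O(\sqrt{\Lambda\log\Lambda}))$. It suffices to derive a contradiction from $|L|\le n$.

*Step 1: Build a graph.*

Take a left copy and a right copy of $L$. For each $\theta$-cell $\sigma$, choose $x,y\in L$ with $x-y\in U_\sigma$, and join the left vertex $x$ to the right vertex $y$. The caps are disjoint, so this gives a simple bipartite graph $G$ with $m$ edges.

Move each vertex to a nearest point of $\Gamma$, keeping vertices distinct even if their positions coincide. Each difference moves by at most $\sqrt p\,\theta^2$. By Lemma 4.2, every edge is now a tight pair, and exactly one edge lies over each $\theta$-cell. A $\rho$-cell with $\rho\ge\theta$ therefore carries exactly $m\rho^q$ edges.

Call a vertex *rich* if its degree is at least $m/(4n)$. At least $m/2$ edges have two rich endpoints.

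*Step 2: Choose a scale.*

Put $d_j=m/(nM^{j+1})$. An edge is *$j$-crowded* at its endpoint $u$ if at least $d_j$ edges of $G$ at $u$ lie over the same $\rho_j$-cell as it does. We have

$$d_J>\frac m{nF}=ms^q\ge m\rho_J^q\ge1,\tag{7}$$

so no edge is $J$-crowded.

Assign to each edge the least $j\ge0$ for which it is $j$-crowded at neither endpoint. If $j\ge1$, also record a side at which it is $(j-1)$-crowded. There are at most $2J+1$ outcomes. So for small $\theta$, some set $E'$ of at least $m/\Lambda$ edges with rich endpoints shares one outcome.

Fix its index $j$, and write $\rho=\rho_j$ and $n_j=nM^j$. If $j\ge1$, we may assume that the recorded side is the right one, because negating all positions and exchanging the sides preserves every difference.

*Step 3: Confine the edges to slabs.*

Let $A$ be the set of rich left vertices. We construct a graph $G'$ with left side $A$ and edge set $E'$ that has three properties.

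(i) Each side has at most $n_j$ vertices.

(ii) Each vertex has fewer than $d_j$ edges over any one $\rho$-cell.

(iii) Each right vertex has a slab that contains its neighbors. The set $P$ of pairs consisting of a right vertex and a left vertex in its slab satisfies $|P|\lesssim n\,n_jR^2\rho^2/s$.

If $j=0$, keep the right vertices of $G$, and give each of them a slab that contains $\Gamma$. Then (i) and (ii) are immediate, and (iii) holds because $\rho_0^2\ge s/4$.

Now let $j\ge1$, and put $\ell=\rho_{j-1}=R\rho>s$. Create a right vertex $(y,\tau)$, located at $y$, whenever $\tau$ is an $\ell$-cell over which the right vertex $y$ of $G$ has at least $d_{j-1}=m/n_j$ edges. Each edge of $E'$ is $(j-1)$-crowded on the right, so we can attach it to the corresponding new vertex. A cell $\tau$ carries $m\ell^q$ edges, so it creates at most $n_j\ell^q$ vertices. This gives (i). The choice of $j$ gives (ii).

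For (iii), let $\mu$ put mass $1/n$ at each vertex of $A$. Consider a ball of radius $t\ge\theta$. A right vertex of $G$ has $O((t/\theta)^q)$ edges into this ball, since its edges lie over distinct $\theta$-cells. Each vertex of $A$ has at least $m/(4n)$ edges in $G$. So the ball has mass

$$\lesssim\frac1n\cdot\frac{4n}m\cdot n\Big(\frac t\theta\Big)^q=4nt^q\le4\Big(\frac ts\Big)^q.$$

Apply Lemma 5.3 with width $r=(C_1+qC_0)\ell^2$. For each $\ell$-cell $\tau$, choose $v_\tau\in\tau$ that minimizes $W(\nabla f(v))$, and put $g_\tau=\nabla f(v_\tau)$. The minimum exists because $W$ takes finitely many values. By (3), the map $\nabla f$ is injective on $Q$, and its Jacobian is bounded away from zero. Using (6) and $\ell>s$, we obtain

$$\sum_\tau\ell^qW(g_\tau)\le\int_QW(\nabla f(v))\,dv\lesssim\frac{\ell^2}s+s\le\frac{2\ell^2}s.$$

By Taylor's theorem, the difference $z=x-y$ of a tight pair over $\tau$ satisfies

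$$|z_p-f(v_\tau)-g_\tau\cdot(\bar z-v_\tau)|\le r.$$

So all neighbors of $(y,\tau)$ lie in one slab of slope $g_\tau$ and width $r$. This slab contains at most $nW(g_\tau)$ vertices of $A$. Hence

$$|P|\le\sum_\tau n_j\ell^q\cdot nW(g_\tau)\lesssim n\,n_j\ell^2/s,$$

which proves (iii).

*Step 4: Subsample.*

Keep each vertex of $G'$ independently with probability $\kappa=1/(4d_j)$, which is below $1$ by (7). Let $m_\tau$ be the number of edges of $G'$ over a $\rho$-cell $\tau$. From $m_\tau\le m\rho^q$, $M^{j+1}\le F$, $\rho\le\sqrt s$ and (6), we get

$$\kappa^2m_\tau\le\frac{n^2M^{2j+2}\rho^q}{16m}\le\frac1{16}\Big(\frac\theta{s^{3/2}}\Big)^q\le\frac1{16}.$$

By (ii), at most $m_\tau d_j$ pairs of edges over $\tau$ share a vertex. By Bonferroni's inequality, some edge over $\tau$ survives with probability at least

$$\kappa^2m_\tau-\kappa^3m_\tau d_j-\tfrac12\kappa^4m_\tau^2\ge\tfrac12\kappa^2m_\tau.$$

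The expected number of $\rho$-cells that carry a surviving edge is therefore at least $\kappa^2m/(2\Lambda)$.

Lemma 5.2 applies to every outcome of the subsampling, with the slabs from (iii). Taking expectations gives

$$\frac{\kappa^2m}\Lambda\lesssim\Lambda^2\frac{\theta^2}{\rho^2}\kappa^2|P|+\Lambda\kappa n_j.$$

Divide by $\kappa^2m$ and apply (iii). Since $n^2\theta^2/(sm)=F^{-2}$ and $n_jd_j/m=1/M$, we find

$$\frac1\Lambda\lesssim\frac{\Lambda^2R^2M^j}{F^2}+\frac\Lambda M\le\frac2{\Lambda^2}.$$

This is false for small $\theta$, which proves the theorem. $\square$

Together with Theorems 3.5 and 4.1, this shows that under these norms the best possible saving over random sampling is a factor of $\varepsilon^{-1/(4p-2)+o(1)}$. With ten features, for example, active selection lowers the exponent from $1/2$ to $9/19$ and no further.

## 6 THE EUCLIDEAN METRIC

The perturbation in Theorem 5.1 cannot be replaced by a curvature assumption. We show this by extending Lenz's construction of unit distances between orthogonal circles (see Erdős [1960]).

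**Theorem 6.1.** *For the Euclidean norm and every $p\ge2$,*

$$\varepsilon^{-\frac{p-1}{2p+2}}\lesssim N(\varepsilon)\lesssim\varepsilon^{-\frac p{2p+2}}.$$

*Proof.* The lower bound is Corollary 4.3. For the upper bound, note that a cap of volume $\gtrsim\varepsilon$ contains a spherical ball of radius $\gtrsim\varepsilon^{1/(p+1)}$. Let $B=k(k+1)$ for a large integer $k$. It suffices to find $O(B^{p/2})$ points in $4K$ whose differences include a unit vector within $O(1/B)$ of each unit vector. We then take $B\asymp\varepsilon^{-1/(p+1)}$ with a large enough constant.

Put $a=\lfloor p/2\rfloor$ and write $z=(z_1,z_2,z_3)\in\mathbb R^a\times\mathbb R^a\times\mathbb R$. For even $p$, the last coordinate is identically zero. Finitely many rotations of the open set of unit vectors with $|z_1|,|z_2|>\frac12$ cover the sphere, so we only need to approximate these vectors.

For even $p$, let $S=S'=\{0\}$. For odd $p$, let

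$$S=\tfrac1k\mathbb Z\cap[0,1],\qquad S'=\tfrac1{k+1}\mathbb Z\cap[-2,2].$$

In the odd case, every multiple of $1/B$ in $[-1,1]$ belongs to $S+S'$, because $k$ and $k+1$ are coprime. In both cases, $2tt'\in\frac1B\mathbb Z$ for all $t\in S$ and $t'\in S'$.

For each $t\in S$ and $b\in\frac1B\mathbb Z\cap(t^2,5]$, include the points $(u,0,t)$, where $u$ runs over a $\frac1B$-net of the sphere $|u|^2=b-t^2$ in $\mathbb R^a$. In the same way, for each $t'\in S'$ and $b'\in\frac1B\mathbb Z\cap(t'^2,5]$, include points $-(0,u',t')$ with $|u'|^2=b'-t'^2$. All these points lie in $4K$. Their number is $O((|S|+|S'|)B^a)=O(B^{p/2})$.

Given $z$, choose $t+t'$ within $1/B$ of $z_3$, and $b$ within $1/B$ of $|z_1|^2+t^2$. Put $b'=1-b-2tt'\in\frac1B\mathbb Z$. Then

$$b'-t'^2=1-(b-t^2)-(t+t')^2=|z_2|^2+O(1/B).$$

Since $\frac14<|z_1|^2,|z_2|^2<\frac34$, both $b$ and $b'$ are in the allowed ranges, and there are net points $u,u'$ within $O(1/B)$ of $z_1,z_2$. The difference $(u,u',t+t')$ is within $O(1/B)$ of $z$, and its squared length is $b+b'+2tt'=1$. $\square$

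For $p\ge3$ we have $\frac p{2p+2}<\frac{p-1}{2p-1}$. So for $p\ge5$, an arbitrarily small change to the Euclidean metric can increase the certificate size by a power of $1/\varepsilon$. Even in the Euclidean case, active selection saves at most a factor of $\tilde O(\varepsilon^{-1/(p+1)})$ over random sampling.

## 7 CONCLUSION

For linear models under a regular distribution in dimension $p\ge5$, the worst-case exponent of the certificate size over all norms is exactly $\frac{p-1}{2p-1}$. A non-adaptive rule attains it, and random sampling has exponent $\frac12$. The logarithmic guarantee for one feature therefore does not extend to this setting, and the exponent of the saving tends to zero as the dimension grows.

Two questions remain open. Our lower bound needs $p\ge5$ through (6), so the worst-case exponent for $p=2,3,4$ is not determined. For the Euclidean norm, the two exponents in Theorem 6.1 differ by $\frac1{2p+2}$.
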